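\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\dpi}{\Delta\pi}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\title{Rescuing compliance by revenue sharing under fiscal feedback: number of districts, rescue budgets and recovery times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
When enforcement is financed by those who comply, the budget share that keeps a society compliant may be too small to rescue it after a collapse. We ask whether this gap can be closed by changing only whose taxes pay for whose enforcement. We take the model of Meacci, Mu\~noz and Nu\~no in its bistable regime, without spontaneous cheating, and divide the population into districts that imitate internally, apply the same constant policy and share their revenue in fixed proportions. For every budget above the maintenance threshold, a suitable ring of transfers makes full compliance globally attracting. Inside the bistable band, the least number of districts needed by any scheme is $\ln c_-/\ln c_+$ up to an additive error of at most three, where $c_-$ and $c_+$ are the compliance levels of the collapsed state and of the tipping point. With $n$ districts the gap between the two budgets is of order $1/n$, and we find the sharp constant both for freely chosen and for equal sizes. Schemes without net transfers at full compliance gain nothing, and the limit of reversible schemes, which include common funds, is a Maxwell threshold strictly inside the band. The shortest time to bring every district to a fixed higher level of compliance diverges as the inverse square of the excess over the maintenance budget.
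\end{abstract}

\section{Introduction}

A tax agency paid out of the taxes it collects is weakest when evasion is most common. Building on the population model of Nu\~no, Herrero and Primicerio~\cite{NHP}, Meacci, Mu\~noz and Nu\~no~\cite{MMN} (hereafter MMN) determined when this feedback produces hysteresis. In their model a fraction $x$ of public spending, which we call the \emph{effort}, is used against cheating. If sanctions or education act strongly enough on incentives, there are two thresholds $x_T<x_{SN}$. An effort above $x_T$ keeps a compliant society compliant, but a collapsed society recovers only above $x_{SN}$. The gap disappears if spending is fixed in absolute terms, which means devoting a larger share of revenue to it during a collapse.

The feedback loop of MMN has a single treasury. A state, however, consists of districts, and the revenue raised in one of them can finance enforcement in another. This suggests a question that, to our knowledge, has not been considered. Keep the effort, the sanction and the split between police and education constant and equal in all districts, and add no outside money. \emph{How much of the gap between $x_T$ and $x_{SN}$ can be removed by a fixed formula for sharing revenue, and how many districts does it take?}

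The idea of restoring compliance one group at a time is well established. It underlies divide-and-conquer contracts~\cite{Segal,Winter}, the dynamic concentration of Kleiman and Kilmer~\cite{KK}, and the prioritized tax enforcement of Kapon, Del Carpio and Chassang~\cite{KDC}. In the last two, the authority redirects its capacity according to who has complied. A sharing formula cannot be redirected, and the same proportions must work at every stage of the recovery. Compartments are also known to remove bistability in the chemostat~\cite{RHH}. For networks of identical units with positive feedback, Boudourides~\cite{Boud} shows that row-stochastic coupling preserves the scalar folds. In coding theory, symmetric spatial coupling with a favourable boundary moves the threshold from the fold to the Maxwell point, a phenomenon called threshold saturation~\cite{KRU,YJNP}. We use these ideas below. The constraint in our problem is the conservation of money, which imposes neither symmetry nor equal row sums, and we optimize over all couplings that satisfy it.

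We assume that imitation takes place within districts. In the bistable regime and without spontaneous cheating, we prove the following.
\begin{enumerate}
\item At every effort in the band $(x_T,x_{SN})$, some ring of districts makes full compliance globally attracting. If $c_-$ and $c_+$ are the collapsed state and the saddle of the undivided society, every successful scheme has more than $\nu=\ln c_-/\ln c_+$ districts, and a ring with at most $\nu+3$ succeeds. With only one of the two incentive instruments, at most $\nu+2$ are needed (Theorem~\ref{thm:number}).
\item The least rescue effort with $n$ districts exceeds $x_T$ by $C/n+o(1/n)$. We determine $C$ for freely chosen sizes (Corollary~\ref{cor:free}) and for equal sizes (Theorem~\ref{thm:sizes}). For arbitrary prescribed sizes, the excess is comparable to the population share of the largest district. Without education, the problem with two districts is solved exactly (Proposition~\ref{prop:two}).
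\item The infimum of the rescue effort is $x_{SN}$ over schemes without net transfers at full compliance, a Maxwell value $x_M\in(x_T,x_{SN})$ over reversible schemes, and $x_T$ over all schemes (Theorem~\ref{thm:circ}).
\item Optimized over all schemes, the time needed to bring every district from the collapsed state to a fixed higher level of compliance has exact order $(x-x_T)^{-2}$ as $x\downarrow x_T$ (Theorem~\ref{thm:time}).
\end{enumerate}
Section~\ref{sec:tau} shows that rings also eliminate the collapsed state when there is spontaneous cheating. We do not prove optimal bounds in that case.

\section{Model}\label{sec:model}

\subsection{The undivided society}

Let $c$ be the fraction of payers and $w$ the common wealth per head. Shares $\theta>0$ and $\vphi$ of the wealth go to ordinary expenses and to the fight against cheating. We use the spending per head $u=\vphi w$ as a variable, and put $\rho=\theta+\vphi$ and $x=\vphi/\rho$. A fraction $s$ of $u$ pays for education, of efficiency $\eta$, and the rest for police, of efficiency $k$. Write $a=k(1-s)$ and $b=\eta s\ge0$. With sanction $F\ge0$, imitation rate $\lambda$, drop-out rate $\mu$ and spontaneous entry rate $\tau_0$, the MMN model reads
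\begin{equation}\label{eq:single}
\dot c=(1-c)f(c,u)-\tau_0\,g(u)\,c,\qquad \dot u=\rho\,(xc-u),
\end{equation}
where
\[
f(c,u)=\mu+au-\lambda c\,\dpi(u),\qquad \dpi(u)=g(u)-Fau,\qquad g(u)=\frac1{1+bu}.
\]
We assume $\lambda>\mu>0$, $a>0$ and $F+b>0$. \emph{Except in Section~\ref{sec:tau}, $\tau_0=0$.} The only property of $\rho$ that we use is $\rho\ge\theta$, so we treat $x>0$ as a free parameter. The values $x<1$ correspond to budget shares $\vphi=\theta x/(1-x)$.

\subsection{The cost of compliance}

The equation $f(c,u)=0$ is equivalent to $\dpi(u)>0$ and $c=\Phi(u)$, where
\[
\Phi(u)=\frac{\mu+au}{\lambda\,\dpi(u)}=\frac{(\mu+au)(1+bu)}{\lambda}\sum_{j\ge0}\bigl[Fau(1+bu)\bigr]^j .
\]
This power series has nonnegative coefficients, those of $u$ and $u^2$ are positive, and $\Phi$ increases from $c_0:=\mu/\lambda$ to infinity. Its inverse $q$, restricted to $[c_0,1]$, therefore satisfies $q(c_0)=0$, $q'>0$ and $q''<0$. The number $q(c)$ is the spending that holds compliance at the level $c$. For $0\le c\le1$ and $u\ge0$,
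\begin{equation}\label{eq:fu}
a\le\partial_uf(c,u)\le\Lambda:=a+\lambda(b+Fa).
\end{equation}
Hence $f>0$ for $c<c_0$, and $f(c,u)$ has the sign of $u-q(c)$ for $c\ge c_0$.

The interior equilibria of (\ref{eq:single}) solve $X(c)=x$, where $X(c):=q(c)/c$. \emph{We assume throughout that}
\begin{equation}\label{eq:beta}
\beta:=q(1)-q'(1)=-X'(1)>0 .
\end{equation}
This is the bistability criterion $\sigma<0$ of \cite[Theorem~1]{MMN}, whose $\sigma$ equals $-\beta\,\partial_uf(1,q(1))$. Since $cq'(c)-q(c)$ is strictly decreasing, there is $c_v\in(c_0,1)$ with $X'>0$ to its left and $X'<0$ to its right. The maintenance and rescue thresholds of MMN are
\[
x_T=q(1),\qquad x_{SN}=X(c_v).
\]
For $x_T<x<x_{SN}$ the equation $X(c)=x$ has two roots: the collapsed state $c_-(x)$ and the saddle $c_+(x)$. As $x\downarrow x_T$, the saddle tends to $1$ and $c_-$ decreases to a value $c_T>c_0$. Thus $c_T<c_-<c_v<c_+<1$, and on $[c_0,1]$
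\begin{equation}\label{eq:signs}
q(c)\ge xc\iff c\in[c_-,c_+],\qquad\quad G(c):=q(c)-x_Tc\ge0\iff c\in[c_T,1].
\end{equation}
Without education ($b=0$) we have
\begin{equation}\label{eq:closed}
q(c)=\frac{\lambda c-\mu}{a(1+\lambda Fc)},\qquad
c_T=\frac{\mu(1+\lambda F)}{\lambda F(\lambda-\mu)},\qquad
\frac{\beta}{x_T}=\frac{\lambda F}{1+\lambda F}-\frac{\mu}{\lambda-\mu}.
\end{equation}

\subsection{Districts and sharing schemes}

Divide the population into $n$ districts with population shares $p_i>0$, $\sum_ip_i=1$. A fixed fraction $S_{ij}\ge0$ of the revenue raised in district $j$ goes to the treasury of district $i$, with $\sum_iS_{ij}=1$. District $i$ then receives $(Ac)_i$ per head, where $A_{ij}=S_{ij}p_j/p_i$. Accordingly, a \emph{scheme} is a pair $(p,A)$ with
\begin{equation}\label{eq:balance}
A\ge0,\qquad p^{\mathsf T}A=p^{\mathsf T}.
\end{equation}
Inequalities between vectors or matrices are entrywise, and $\one=(1,\dots,1)^{\mathsf T}$. Since $A$ is similar to $S$, its spectral radius is $1$. Each district follows (\ref{eq:single}) with its own treasury:
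\begin{equation}\label{eq:model}
\dot c_i=(1-c_i)f(c_i,u_i)-\tau_0\,g(u_i)\,c_i,\qquad \dot u_i=\rho\,\bigl(x(Ac)_i-u_i\bigr).
\end{equation}
The set $[0,1]^n\times[0,\infty)^n$ is forward invariant and trajectories are bounded. By (\ref{eq:balance}), the averages $\bar c=p^{\mathsf T}c$ and $\bar u=p^{\mathsf T}u$ obey $\dot{\bar u}=\rho(x\bar c-\bar u)$. Total spending thus depends on total compliance exactly as in the undivided society.

We say that a scheme \emph{rescues at $x$} if $c(t)\to\one$ for every initial condition. Its \emph{rescue effort} $x^*(A)$ is the infimum of the efforts at which it rescues.

Our main example is the \emph{ring} with $n\ge2$ districts, ratio $r\in(0,1)$ and retention $\gamma\in[0,1)$. Its sizes are $p_i\propto r^{-i}$. Each district keeps a fraction $\gamma$ of its revenue and passes the rest to the next larger district, except that the largest passes it to the smallest:
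\begin{equation}\label{eq:ring}
(Ac)_1=\gamma c_1+(1-\gamma)\,r^{1-n}c_n,\qquad (Ac)_i=\gamma c_i+(1-\gamma)\,r\,c_{i-1}\quad(i\ge2).
\end{equation}

\section{Reduction and global dynamics}\label{sec:reduction}

A \emph{barrier} at effort $x$ is a vector $c\in[c_0,1]^n$, $c\ne\one$, such that
\[
x(Ac)_i\le q(c_i)\qquad\text{whenever } c_i<1 .
\]
We also use the continuous, order-preserving map $\Psi$ of $[c_0,1]^n$ into itself given by
\[
\Psi(c)_i=\Phi\bigl(\min\{x(Ac)_i,\,x_T\}\bigr).
\]
If $\Psi(c)=c$, then $(c,xAc)$ is an equilibrium of (\ref{eq:model}).

\begin{prop}\label{prop:barrier}
The following are equivalent: (i) the scheme rescues at $x$; (ii) every equilibrium has $c=\one$; (iii) there is no barrier at $x$. In particular, a scheme that rescues at $x$ rescues at every larger effort.
\end{prop}

\begin{pf}
Clearly (i) implies (ii). By (\ref{eq:fu}) the system is cooperative, so its flow preserves the order (Kamke's theorem, \cite[Chapter~3]{Smith}). The trajectory from the least state $(0,0)$ is therefore nondecreasing. Being bounded, it converges to an equilibrium. All other trajectories lie above it, so (ii) implies (i).

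At an equilibrium $u=xAc$, and each coordinate $c_i<1$ satisfies $c_i\ge c_0$ and $u_i=q(c_i)$. An equilibrium with $c\ne\one$ thus gives a barrier. Conversely, a barrier satisfies $\Psi(c)\le c$, so its iterates decrease to a fixed point different from $\one$. This proves that (ii) and (iii) are equivalent. Finally, a barrier at $x$ is a barrier at every smaller effort.
\end{pf}

The first of the next three lemmas gives a sufficient condition for rescue. The other two are used for lower bounds.

\begin{lem}\label{lem:order}
Let $x_0>0$. Suppose that $x_0(Ac)_i\ge q(c_i)$ for every $i$ and every $c\in[c_T,1]^n$ with $c_1=\dots=c_{i-1}=1$. Then $x^*(A)\le x_0$.
\end{lem}

\begin{pf}
Taking $c=\one$ gives $x_0A\one\ge x_T\one$. Let $c$ be a barrier at some $x>x_0$. If $c_j$ is its least coordinate, then $q(c_j)\ge x(Ac)_j\ge x_Tc_j$, so $c\ge c_T\one$ by (\ref{eq:signs}). At the first index with $c_i<1$ we get $x(Ac)_i\ge(x/x_0)\,q(c_i)>q(c_i)$, a contradiction.
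\end{pf}

\begin{lem}\label{lem:path}
If the scheme rescues at $x$, then $xA\one\ge x_T\one$ and $x\ge x_T$. Moreover, there is a continuous nondecreasing path in $[c_T,1]^n$, starting at $c_T\one$ and tending to $\one$, along which $x(Ac)_i\ge q(c_i)$ for all $i$.
\end{lem}

\begin{pf}
The iterates of $\one$ under $\Psi$ decrease to a fixed point, which must be $\one$. Hence $\Psi(\one)=\one$, that is, $xA\one\ge x_T\one$. Multiplying by $p^{\mathsf T}$ gives $x\ge x_T$. Since $q(c_T)=x_Tc_T$, it also follows that $\Psi(c_T\one)\ge c_T\one$. The iterates $z^j=\Psi^j(c_T\one)$ therefore increase to a fixed point, again $\one$. Join them by segments. If $z^j\le c\le z^{j+1}$, then $\Psi(c)\ge z^{j+1}\ge c$, and applying $q$ gives the claim.
\end{pf}

\begin{lem}\label{lem:perron}
For every scheme there are a nonempty set $I$ of districts and numbers $(v_i)_{i\in I}$ with $\min v_i=1$ such that, for all $i\in I$, we have $A_{ij}=0$ for $j\notin I$ and $\sum_{j\in I}A_{ij}v_j\le v_i$.
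\end{lem}

\begin{pf}
Take a minimal nonempty set $I$ that receives nothing from its complement. The block $A_{II}$ is irreducible or has order one, and its eigenvalues are eigenvalues of $A$. By the Perron--Frobenius theorem it has a positive eigenvector with eigenvalue at most $1$.
\end{pf}

\section{How many districts does a rescue need?}\label{sec:number}

Let $n_{\min}(x)$ be the least number of districts in a scheme that rescues at $x$. It is essentially determined by the two interior equilibria of the undivided society, through
\[
\nu(x):=\frac{\ln c_-(x)}{\ln c_+(x)} .
\]
This function decreases continuously from $\infty$ to $1$ as $x$ crosses the band.

\begin{thm}\label{thm:number}
Let $\tau_0=0$ and $x_T<x<x_{SN}$. Then
\[
\nu(x)<n_{\min}(x)\le\nu(x)+3 .
\]
If $F=0$ or $b=0$, then $n_{\min}(x)\le\nu(x)+2$. The upper bounds are achieved by the ring with
\begin{equation}\label{eq:optring}
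n=\Bigl\lfloor\frac{\ln c_T}{\ln c_+}\Bigr\rfloor+1,\qquad r=c_T^{1/n},\qquad \gamma=\frac{r\,q'(r)}{q(r)} .
\end{equation}
\end{thm}

\begin{pf}
\emph{Step 1: the lower bound.} Consider any scheme with $n\le\nu$, that is, $c_+^n\ge c_-$. Take $I$ and $v$ from Lemma~\ref{lem:perron}, and label the districts of $I$ so that $1=v_1\le\dots\le v_m$. Let $j$ be the first index with $v_{j+1}>v_j/c_+$, or $j=m$ if there is none. Then $v_j\le c_+^{-(j-1)}$, so $\zeta:=c_+/v_j\ge c_+^{\,j}\ge c_-$. Consequently
\[
\zeta v_i\in[c_-,c_+]\quad(i\le j),\qquad \zeta v_i>1\quad(j<i\le m).
\]
Put $c_i=\min\{1,\zeta v_i\}$ on $I$ and $c_i=1$ elsewhere. The coordinates below $1$ are those with $i\le j$, and for them (\ref{eq:signs}) gives
\[
x(Ac)_i\le x\zeta v_i=xc_i\le q(c_i).
\]
So $c$ is a barrier and the scheme does not rescue.

\emph{Step 2: the ring.} Let $n\ge2$ be any integer with $r=c_T^{1/n}>c_v$. Then $\gamma=rq'(r)/q(r)$ lies in $(0,1)$. Let $c\in[c_T,1]^n$ with $c_1=\dots=c_{i-1}=1$. Since $r^{-n}c_n\ge1$, formula (\ref{eq:ring}) gives $(Ac)_i\ge\gamma c_i+(1-\gamma)r$, also for $i=1$. By concavity,
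\[
X(r)\,(Ac)_i\ge q(r)+q'(r)(c_i-r)\ge q(c_i).
\]
Lemma~\ref{lem:order} yields
\begin{equation}\label{eq:ringbound}
x^*(A)\le X\bigl(c_T^{1/n}\bigr).
\end{equation}
The value of $n$ in (\ref{eq:optring}) is at least $2$ and gives $r>c_+>c_v$. Hence $X(r)<x$, and that ring rescues at $x$.

\emph{Step 3: comparison of $c_T$ with $c_-$.} Expanding,
\[
(1+bxc)\,f(c,xc)=\mu+\alpha_1c+\alpha_2c^2+\alpha_3c^3,\qquad \alpha_2=ax(bx+\lambda F),\quad \alpha_3=\lambda Fabx^2 .
\]
If $c'\ne c''$ are positive roots, dividing by $c$ and subtracting the two equations gives $\mu=c'c''[\alpha_2+\alpha_3(c'+c'')]$. We apply this to $(c_-,c_+)$ at $x$ and to $(c_T,1)$ at $x_T$:
\[
\mu=\alpha_2(x)\,c_-c_++\alpha_3(x)\,(c_-c_+^2+c_-^2c_+)=P(c_T),\qquad P(z):=\alpha_2(x_T)\,z+\alpha_3(x_T)\,(z+z^2).
\]
The function $P$ is strictly increasing for $z\ge0$, and $\alpha_2,\alpha_3$ are nondecreasing in $x$. Comparing term by term, $P(c_-c_+^2)\le\mu$, so $c_T\ge c_-c_+^2$. Therefore $\ln c_T/\ln c_+\le\nu+2$. If $F=0$ or $b=0$, then $\alpha_3=0$ and $P(c_-c_+)\le\mu$, so $\ln c_T/\ln c_+\le\nu+1$.
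\end{pf}

In the ring, the smallest district is financed by the largest. Even when the largest is collapsed, its revenue suffices to make the smallest compliant. Each compliant district then carries a slightly larger one past its tipping point. Step~1 shows that no other pattern of transfers can save more than two districts, or more than one if $F=0$ or $b=0$.

\section{The rescue budget with a given number of districts}\label{sec:budget}

\subsection{Freely chosen sizes}

Let $x_n$ be the infimum of $x^*(A)$ over all schemes with $n$ districts, so that $x_1=x_{SN}$. For $n\ge2$ let $\underline x_n$ be the effort at which $\nu=n$.

\begin{cor}\label{cor:free}
Let $\tau_0=0$ and $n\ge2$. Then $x_n\ge\underline x_n$, and $x_n\le X(c_T^{1/n})$ whenever $c_T^{1/n}>c_v$. As $n\to\infty$,
\begin{equation}\label{eq:free}
x_n=x_T+\frac{\beta\,\ln(1/c_T)}{n}+O(n^{-2}).
\end{equation}
\end{cor}

\begin{pf}
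The two bounds are Step~1 above and (\ref{eq:ringbound}). Since $X(r)=x_T+\beta\ln(1/r)+O(\ln^2r)$ as $r\to1$, the upper bound has the expansion (\ref{eq:free}). In particular $\underline x_n-x_T=O(1/n)$, and $X'(c_T)>0$ gives $c_-(\underline x_n)=c_T+O(1/n)$. At the effort $\underline x_n$ we have $c_+=c_-^{1/n}$, so $\underline x_n=X(c_-^{1/n})$ has the same expansion.
\end{pf}

For two districts and no education, the lower bound is exact.

\begin{prop}\label{prop:two}
Let $\tau_0=0$ and $b=0$. Then
\[
x_2=\underline x_2=\frac{\mu}{\lambda Fa\,r^3},\qquad\text{where $r$ is the positive root of}\quad \frac\lambda\mu\,r^3=r^2+r+\frac1{\lambda F}.
\]
With $\gamma=rq'(r)/q(r)$, an optimal scheme has $p_2/p_1=(1+\gamma)/r$. The smaller district keeps a fraction $\gamma^2$ of its revenue, and the larger a fraction $\gamma$.
\end{prop}

\begin{pf}
At $x=\underline x_2$ put $r=c_+$, so that $c_-=r^2$. These are the roots of $\lambda Faxc^2-(\lambda-ax)c+\mu$, and Vieta's formulas give the stated equations. By (\ref{eq:closed}), $\hat q=q/\underline x_2$ is a M\"obius map with fixed points $r$ and $r^2$. Its derivatives there are reciprocal, so they are $\gamma<1$ and $1/\gamma$. The scheme in the statement has
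\[
A=\begin{pmatrix}\gamma^2&(1-\gamma^2)/r\\ (1-\gamma)r&\gamma\end{pmatrix},\qquad A\binom r{r^2}=\binom r{r^2}.
\]
A barrier at $x>\underline x_2$ would satisfy $(Ac)_i<\hat q(c_i)\le\gamma c_i+(1-\gamma)r$ whenever $c_i<1$. If $c_1=1$, this fails for $i=2$. If $c_2=1$, it fails for $i=1$, because $(Ac)_1\ge1-\gamma^2(1-c_1)\ge\gamma c_1+1-\gamma$. If both coordinates are below $1$, put $\delta=c-(r,r^2)^{\mathsf T}$. The tangents to $\hat q$ at $r$ and $r^2$ give $(A\delta)_1<\gamma\delta_1$ and $(A\delta)_2<\delta_2/\gamma$. These inequalities reduce to
\[
(1+\gamma)\delta_2<\gamma r\delta_1\qquad\text{and}\qquad\gamma r\delta_1<(1+\gamma)\delta_2,
\]
which are incompatible. Hence $x^*(A)\le\underline x_2$.
\end{pf}

Table~\ref{tab:ratio} evaluates these formulas for an example of MMN, in which rescuing the undivided society takes $56\%$ more effort than maintaining it.

\begin{table}[t]
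\centering
\caption{Least ratio of rescue effort to maintenance effort with $n$ districts, for $\lambda=0.1$, $\mu=0.01$, $F=30$, $s=0$, $\tau_0=0$. The intervals are the bounds of Corollary~\ref{cor:free}, rounded outwards.}
\label{tab:ratio}
\small
\begin{tabular}{lcccccc}
\toprule
$n$ & 1 & 2 & 3 & 5 & 10 & 20\\
\midrule
$x_n/x_T$ & 1.560 & 1.455 & 1.346--1.394 & 1.226--1.245 & 1.118--1.124 & 1.060--1.062\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Prescribed sizes}

Often the districts already exist and only the transfers can be chosen. Let $x(p)$ be the infimum of $x^*(A)$ over the schemes with sizes $p$. Put $p_{\max}=\max_ip_i$ and $\Gamma=\max_{[c_T,1]}G>0$.

\begin{thm}\label{thm:sizes}
Let $\tau_0=0$. For all sizes $p$,
\begin{equation}\label{eq:sizes}
\Gamma\,p_{\max}\le x(p)-x_T\le\beta\Bigl(\frac1{c_T}-1\Bigr)p_{\max}.
\end{equation}
The upper constant is sharp: for $n$ districts of equal size,
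\begin{equation}\label{eq:equal}
\lim_{n\to\infty}n\,\bigl(x(p)-x_T\bigr)=\beta\Bigl(\frac1{c_T}-1\Bigr).
\end{equation}
\end{thm}

\begin{pf}
Label the districts so that $p_1=p_{\max}$.

\emph{Step 1: the upper bound.} Represent the districts by consecutive arcs $I_1,\dots,I_n$ of the circle $\mathbb R/\mathbb Z$, of lengths $p_i$, and put $K_{ij}=|(I_i-p_1)\cap I_j|/p_i$. Rotations preserve length, so $K\one=\one$ and $p^{\mathsf T}K=p^{\mathsf T}$. For $i\ge2$ we have $K_{ij}=0$ unless $j<i$, because $p_i\le p_1$. Define a nonnegative matrix $B$ by
\[
(Bc)_i=q'(1)\,c_i+\beta\,(Kc)_i+\begin{cases}\beta\,(1/c_T-1)\,\bar c,&i=1,\\0,&i\ge2.\end{cases}
\]
Then $p^{\mathsf T}B=x_0p^{\mathsf T}$ with $x_0=x_T+\beta(1/c_T-1)p_1$, so $A=B/x_0$ is a scheme. If $c\in[c_T,1]^n$ and $c_1=\dots=c_{i-1}=1$, then $(Bc)_i\ge q'(1)c_i+\beta$, also for $i=1$. The right side is the tangent to $q$ at $1$, so Lemma~\ref{lem:order} gives $x^*(A)\le x_0$.

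\emph{Step 2: the lower bound.} Let a scheme rescue at $x$, and put $\eps=x-x_T$ and $L=xA-x_T\,\mathrm{Id}$. Then $p^{\mathsf T}L=\eps p^{\mathsf T}$. By Lemma~\ref{lem:path}, $L\one\ge0$, and along the path
\begin{equation}\label{eq:L}
(Lc)_i\ge G(c_i)\ge0,\qquad\sum_ip_i(Lc)_i=\eps\bar c\le\eps .
\end{equation}
At a point of the path where $c_1$ maximizes $G$, this gives $\eps\ge\Gamma p_1$.

\emph{Step 3: equal districts recover a few at a time.} Fix $C>0$, and suppose that for infinitely many $n$ some scheme with $p_i=1/n$ rescues at $x=x_T+C/n$. To prove (\ref{eq:equal}) it suffices to show that $C\ge\beta(1/c_T-1)$.

Fix levels $c_T<\ell_1<\ell_2<\ell_3<1$ and an integer $M>C/\min_{[\ell_1,\ell_3]}G$. By (\ref{eq:L}), at each point of the path fewer than $M$ coordinates lie in $[\ell_1,\ell_3]$. Let $m=\lfloor\sqrt n\rfloor$, with $n$ so large that $mM<n$.

We select points $c^0\le c^1\le\dots\le c^m$ on the path. Start with $c^0=c_T\one$. Given $c^j$, consider its coordinates that are below $\ell_1$, and let $c^{j+1}$ be the first later point at which one of them reaches $\ell_3$. At that point all of these coordinates are at most $\ell_3$, so fewer than $M$ of them have reached $\ell_1$. By induction, at most $jM$ coordinates of $c^j$ are $\ge\ell_1$. Hence all the points exist, and
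\begin{equation}\label{eq:mean}
\bar c^{\,j}\le\ell_1+mM/n .
\end{equation}

\emph{Step 4: the cost of each passage.} Put
\[
\kappa=\frac{1-\ell_3}{1-\ell_2},\qquad\vartheta=\ell_3-\kappa\ell_1,\qquad\delta=\vartheta+\kappa-1=\kappa(\ell_2-\ell_1).
\]
All three numbers lie in $(0,1)$. For $0\le j<m$ let $v=c^{j+1}-\kappa c^j-\vartheta\one$ and $Z_j=\{i:v_i>0\}$. Since $c^j\le\one$,
\begin{equation}\label{eq:v}
v\le c^{j+1}-c^j-\delta\one .
\end{equation}
Thus each district belongs to at most $1/\delta$ of the sets $Z_j$. Also, $Z_j$ contains the district that passes from below $\ell_1$ to $\ell_3$.

Let $v^+$ be the positive part of $v$. The off-diagonal entries of $L$ are nonnegative, so $(Lv^+)_i\ge(Lv)_i$ for $i\in Z_j$ and $(Lv^+)_i\ge0$ for $i\notin Z_j$. The columns of $L$ sum to $C/n$. Using (\ref{eq:v}) first and then (\ref{eq:L}) and (\ref{eq:mean}),
\begin{align*}
\frac Cn\sum_i\bigl(c_i^{j+1}-c_i^j\bigr)&\ge\sum_i(Lv^+)_i\ge\sum_{i\in Z_j}\bigl(Lc^{j+1}-\kappa Lc^j-\vartheta L\one\bigr)_i\\
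&\ge G(\ell_3)-\kappa C\Bigl(\ell_1+\frac{mM}n\Bigr)-\sum_{i\in Z_j}(L\one)_i .
\end{align*}
Now sum over $j$. The left sides add up to at most $C$, and $\sum_i(L\one)_i=C$, so
\[
C+\frac C\delta\ge m\Bigl[G(\ell_3)-\kappa C\Bigl(\ell_1+\frac{mM}n\Bigr)\Bigr].
\]
Dividing by $m$ and letting $n\to\infty$ gives
\[
C\ge\frac{G(\ell_3)}{\kappa\ell_1}=\frac{G(\ell_3)}{1-\ell_3}\cdot\frac{1-\ell_2}{\ell_1}.
\]
Finally let $\ell_3\uparrow1$ and $\ell_1,\ell_2\downarrow c_T$, and use $G(1)=0$ and $G'(1)=-\beta$.
\end{pf}

Requiring equal sizes thus replaces the factor $\ln(1/c_T)$ in (\ref{eq:free}) by $1/c_T-1$. For the parameters of Table~\ref{tab:ratio}, the relative excess over $x_T$ is asymptotically $1.22/n$ with free sizes and $3.67/n$ with equal sizes.

\section{Must the money circulate?}\label{sec:circ}

The ring moves money in one direction around a cycle. We compare it with two more familiar classes. A scheme is \emph{neutral} if $A\one=\one$, so that no district is a net contributor at full compliance. Fiscal autonomy and equal allocation per head are neutral.

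A scheme is \emph{reversible} if $m_iA_{ij}=m_jA_{ji}$ for some weights $m_i>0$. The product of the transfer fractions around any cycle is then the same in both directions. Two-way transfers along a tree are reversible. So is a common fund with arbitrary positive contribution rates $e_j$ and allocation keys $d_i$: here $S_{ij}=d_ie_j$ for $i\ne j$, and one takes $m_i=p_i^2e_i/d_i$.

Define the \emph{Maxwell effort}
\begin{equation}\label{eq:xM}
x_M=\max_{c_0\le c<1}\ \frac2{1-c^2}\int_c^1q(z)\,dz .
\end{equation}
The quotient is a weighted mean of $X$ over $[c,1]$. It is always below $x_{SN}$, exceeds $x_T$ at $c=c_T$, and tends to $x_T$ as $c\to1$. Hence the maximum exists and $x_T<x_M<x_{SN}$.

\begin{thm}\label{thm:circ}
Let $\tau_0=0$, and allow any number of districts and any sizes.
\begin{enumerate}
\item[(i)] Every neutral scheme has $x^*(A)=x_{SN}$.
\item[(ii)] The infimum of $x^*(A)$ over reversible schemes is $x_M$.
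\item[(iii)] The infimum of $x^*(A)$ over all schemes is $x_T$.
\end{enumerate}
\end{thm}

Part (i) is the counterpart of the scalar embedding in \cite[Corollary~3.1]{Boud}. The potential and the wide averaging window used for (ii) come from threshold saturation~\cite{KRU,YJNP}. The additional point here is that the favourable boundary must be paid for from within the system, without breaking reversibility.

\begin{pf}
(i) For $x\le x_{SN}$, the vector $c_v\one$ is a barrier. Conversely, the least coordinate of any barrier satisfies $xc_j\le x(Ac)_j\le q(c_j)$, which forces $x\le x_{SN}$. Part (iii) follows from Lemma~\ref{lem:path} and Theorem~\ref{thm:number}.

\emph{(ii), lower bound.} Let $A$ be reversible and $x\le x_M$. On $[c_0,1]^n$ put
\[
V(c)=-\sum_im_i\Bigl[\int_{c_i}^1q+\frac x2\,c_i(Ac)_i\Bigr],\qquad\text{so that}\quad\partial_iV=m_i\bigl(q(c_i)-x(Ac)_i\bigr).
\]
At a minimizer, $\partial_iV\ge0$ whenever $c_i<1$. Any minimizer other than $\one$ is therefore a barrier. The matrix $A$ is self-adjoint for the weights $m_i$ and has spectral radius $1$, so $\sum_im_i(A\one)_i\le\sum_im_i$. If $z<1$ attains the maximum in (\ref{eq:xM}), then
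\[
V(z\one)-V(\one)\le\Bigl(\sum_im_i\Bigr)\Bigl[\frac x2(1-z^2)-\int_z^1q\Bigr]\le0 .
\]
So there is a minimizer other than $\one$, and the scheme does not rescue.

\emph{(ii), construction.} Let $x>x_M$. Choose $x'\in(x_M,x)$, an integer $W\ge1$ such that $\omega:=2W/(2W+1)$ satisfies $\omega x'>x_M$, and $\xi>1$ with $x'\xi^W<x$. For $n>W$ define two symmetric nonnegative $n\times n$ matrices. The matrix $K$ has $K_{ij}=1/(2W+1)$ for $0<|i-j|\le W$, zeros for $|i-j|>W$, and the diagonal that makes $K\one=\one$. The matrix $R$ has $R_{in}=R_{ni}=\xi^{i-n}x_T/c_0$ for $i\le W$, and zeros elsewhere.

In the Euclidean operator norm, $\|K\|=1$ and $\|R\|\to0$ as $n\to\infty$. Fix $n$ so large that $x'\xi^WK+R$ has spectral radius $x_0<x$, and let
\[
B_{ij}=\xi^{j-i}\,\bigl(x'\xi^WK+R\bigr)_{ij}.
\]
The matrix $B$ is irreducible and has the same spectral radius $x_0$. With $p$ its normalized left Perron vector, $A=B/x_0$ is a scheme, and it is reversible with $m_i=\xi^{2i}$. Moreover
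\[
xA\ge B\ge x'K,\qquad B_{in}\ge x_T/c_0\quad(i\le W).
\]

\emph{(ii), absence of barriers.} Suppose $c$ is a barrier at $x$. For $i\le W$ we have $x(Ac)_i\ge x_T$, so $c_i=1$. Let $c_*=\min_ic_i<1$. Define $h_i=\min\{c_j:1\le j\le\min(i,n)\}$ for $i\ge1$, and put $h_0=1$ and $\Delta_i=h_{i-1}-h_i\ge0$. Thus $h_i=c_*+\sum_{j>i}\Delta_j$.

If $\Delta_i>0$, then $W<i\le n$ and $c_i=h_i<1$. For such $i$, $(Kc)_i$ is the mean of $c_{i-W},\dots,c_{i+W}$, with $c_i$ in place of the terms whose index exceeds $n$. Each term is at least the corresponding $h_{i+l}$, so
\[
\frac{q(h_i)}{x'}\ge(Kc)_i\ge\frac1{2W+1}\sum_{|l|\le W}h_{i+l}=c_*+\sum_jH(j-i)\,\Delta_j ,
\]
where $H(d)$ is the proportion of the integers $l\in[-W,W]$ with $l<d$. Note that $H(d)+H(-d)\ge\omega$. Multiplying by $\Delta_i$, summing and symmetrizing the double sum, we obtain
\[
\frac1{x'}\sum_i\Delta_i\,q(h_i)\ge c_*(1-c_*)+\frac\omega2(1-c_*)^2\ge\frac\omega2\,(1-c_*^2).
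\]
The sum on the left is a lower Riemann sum for $\int_{c_*}^1q$, which is at most $x_M(1-c_*^2)/2$. Hence $\omega x'\le x_M$, a contradiction.
\end{pf}

For the parameters of Table~\ref{tab:ratio}, $x_M/x_T\approx1.244$, while (\ref{eq:ringbound}) with $n=6$ gives $x^*(A)/x_T<1.205$. A ring of six districts therefore does better than every reversible scheme, however many districts the latter has.

\section{How fast can the districts recover?}\label{sec:time}

For the undivided society, MMN found that the rescue time diverges as $(x-x_{SN})^{-1/2}$. Revenue sharing moves the singularity to $x_T$ and changes its exponent. Suppose that a scheme is introduced when the society is in its collapsed state:
\begin{equation}\label{eq:init}
c(0)=c_-\one,\qquad u(0)=xc_-\one .
\end{equation}
For a target $\ell\in(c_T,1)$, let $T_\ell(x)$ be the infimum, over all schemes with any number of districts, of the first time at which $c\ge\ell\one$.

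\begin{thm}\label{thm:time}
Let $\tau_0=0$, $x_T<x<x_{SN}$ and $\eps=x-x_T$, and start from (\ref{eq:init}).
\begin{enumerate}
\item[(i)] For every scheme, $\min_ic_i(t)\le c_-\exp\bigl(\Lambda(1-c_+)\,\eps\,t\bigr)$ for all $t\ge0$.
\item[(ii)] Take the ring with $\gamma=0$, $r=1-\eps/(2x)$ and the least $n\ge2$ such that $r^n\le c_0$. It rescues at $x$, and $\min_ic_i(t)\ge1-\eps/(4x)$ for all
\[
t\ge n\Bigl[\frac1\theta\ln\Bigl(1+\frac{4x_T}\eps\Bigr)+\frac{4x}{a\,q'(1)\,\eps}\Bigr].
\]
\end{enumerate}
Consequently, for each $\ell\in(c_T,1)$ there are constants $C_1,C_2>0$ such that, for all sufficiently small $\eps$,
\[
\frac{C_1}{(x-x_T)^{2}}\le T_\ell(x)\le\frac{C_2}{(x-x_T)^{2}} .
\]
\end{thm}

\begin{pf}
(i) Put $\kappa=\Lambda(1-c_+)\eps$. We first note that
\begin{equation}\label{eq:speed}
(1-c)f(c,xc)\le\kappa c\qquad\text{for }c\in[c_-,1].
\end{equation}
Indeed, the left side is nonpositive on $[c_-,c_+]$. For $c\ge c_+$, (\ref{eq:fu}) and (\ref{eq:signs}) give $0\le f(c,xc)\le\Lambda(xc-q(c))\le\Lambda\eps c$.

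Take $I$ and $v$ from Lemma~\ref{lem:perron}. For $\delta>0$ let $z(t)=(c_-+\delta)e^{(\kappa+\delta)t}$. We claim that $c_i<zv_i$ and $u_i<xzv_i$ for all $i\in I$ and $t\ge0$. This holds at $t=0$. Suppose there is a first time at which one of these inequalities becomes an equality. If $u_i=xzv_i$, then $(Ac)_i\le zv_i$ gives $\dot u_i\le0<x\dot zv_i$. If $c_i=zv_i$, then $c_i\ge c_-$ and $u_i\le xc_i$, so (\ref{eq:speed}) gives $\dot c_i\le\kappa c_i<\dot zv_i$. Neither can happen at a first contact from below, which proves the claim. Now take $i$ with $v_i=1$ and let $\delta\to0$.

(ii) The argument applies to any initial state with $c\ge c_0\one$. This inequality persists because $f(c_0,u)\ge0$. Hence $x(Ac)_1\ge xr=x_T+\eps/2$ at all times.

Suppose that $x(Ac)_i\ge x_T+\eps/4$ for $t\ge t_0$. Then $u_i(t)\ge(x_T+\eps/4)(1-e^{-\theta(t-t_0)})$, so $u_i\ge x_T$ from the time $t_1=t_0+\theta^{-1}\ln(1+4x_T/\eps)$ on. For $t\ge t_1$, (\ref{eq:fu}) and the concavity of $q$ show that $y_i=1-c_i$ satisfies
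\[
\dot y_i\le-a\,y_i\,\bigl(x_T-q(c_i)\bigr)\le-a\,q'(1)\,y_i^2 .
\]
Hence $y_i(t)\le1/[aq'(1)(t-t_1)]$. In particular $y_i\to0$, and $y_i\le\eps/(4x)$ for $t\ge t_1+4x/(aq'(1)\eps)$. From that time on, if $i<n$,
\[
x(Ac)_{i+1}=xr(1-y_i)\ge x_T+\eps/4 .
\]
Induction on $i$ gives the time bound and $c(t)\to\one$. Every equilibrium has $c\ge c_0\one$, so every equilibrium has $c=\one$, and the ring rescues by Proposition~\ref{prop:barrier}.

As $\eps\to0$ we have $c_-\to c_T$ and $1-c_+\sim\eps/\beta$, so (i) gives $\liminf\eps^2T_\ell\ge\beta\ln(\ell/c_T)/\Lambda$. In (ii), $n=O(1/\eps)$, which gives $T_\ell=O(\eps^{-2})$.
\end{pf}

\section{Spontaneous cheating}\label{sec:tau}

For $\tau_0>0$ no district can be fully compliant at equilibrium, and the natural target is the high-compliance equilibrium of the undivided society. Write $\chi(c,u)=(1-c)f(c,u)-\tau_0g(u)c$.

\begin{prop}\label{prop:tau}
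Let $\tau_0>0$ and $x>0$, and let $\ell\in(0,1)$ satisfy $\chi(\ell,x\ell)>0$. There is a ring for which every trajectory of (\ref{eq:model}) satisfies $\liminf_{t\to\infty}c_i(t)\ge\ell$ for all $i$.
\end{prop}

\begin{pf}
For fixed $u\ge0$, $\chi$ is a polynomial in $c$ of degree at most two, positive at $0$ and negative at $1$. It has exactly one zero $\psi(u)$ in $(0,1)$. Since $\chi$ is nondecreasing in $u$, so is $\psi$, and the system is still cooperative. Choose $r\in(0,1)$ with $\chi(\ell,xr\ell)>0$, so that $\psi(xr\ell)>\ell$. Take $\gamma=0$ and $n\ge2$ with $r^n\le\psi(0)$.

At an equilibrium of this ring, $c_i=\psi(u_i)\ge\psi(0)$ for all $i$. Hence $u_1\ge xr$ and $c_1>\ell$. If $c_{i-1}>\ell$, then $u_i>xr\ell$ and $c_i>\ell$. So all equilibria have $c\ge\ell\one$. As in Proposition~\ref{prop:barrier}, the trajectory from $(0,0)$ converges to an equilibrium and lies below every other trajectory.
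\end{pf}

At a linearly stable equilibrium $c_h$ of (\ref{eq:single}), the Jacobian determinant $-\rho\,\frac{d}{dc}\chi(c,xc)$ is positive. Hence $\chi(\ell,x\ell)>0$ for all $\ell$ slightly below $c_h$. Whatever the value of $\tau_0$, a ring can therefore guarantee from every initial state a level of compliance as close as desired to the best linearly stable equilibrium of the undivided society.

\section{Discussion}

In the MMN model, hysteresis needs a fiscal feedback and an instrument that acts on incentives. The size of the resulting gap also depends on how the feedback is routed. The rings above keep both ingredients and the same aggregate budget equation, yet they leave no collapsed state at the effort for which they are designed, or at any larger one.

\paragraph{Implications for decision makers.} Within the model, subdividing a society or pooling its revenue per head does not lower the rescue budget. Net transfers are necessary, and reversible ones cannot go below $x_M$. The net transfers can be small for the contributors: at full compliance, every district of the ring (\ref{eq:optring}) except the first gives up a fraction $(1-\gamma)(1-r)=O(1/n)$ of its revenue. When the districts are given, the largest one sets the order of the unavoidable excess budget. The saving has a price in time, since no sharing formula avoids the inverse-square law of Theorem~\ref{thm:time}.

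\paragraph{Limitations.} The districts have identical behavioural parameters, and there is no imitation or migration between them. The transfers are imposed, and we do not ask whether the districts would agree to them. A given scheme may still be bistable at efforts below its own rescue effort. For $n\ge3$ we have bounds and asymptotics for $x_n$ but not its exact value. The time law concerns the slowest district, and its sharp constant remains open. With spontaneous cheating we have proved only the existence statement of Proposition~\ref{prop:tau}.

\section{Conclusions}

For districts that imitate internally and have no spontaneous cheating, fixed revenue sharing brings the rescue budget of the MMN model arbitrarily close to its maintenance budget. The number of districts required is $\ln c_-/\ln c_+$ up to an error of at most three. With $n$ districts, the least excess effort is asymptotic to $\beta\ln(1/c_T)/n$ for free sizes and to $\beta(1/c_T-1)/n$ for equal sizes. Going below the Maxwell effort requires transfers that are not reversible, and the best recovery time for the slowest district grows as the inverse square of the excess effort.

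\end{document}
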